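# Three Degrees of Accessibility Make Gödel Modal Logic with Involution Undecidable on Linear Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bílková, Ferguson, and Kozhemiachenko proved that adding the involutive negation $\sim$ to the Gödel modal logic of all frames preserves PSPACE-completeness and the existence of a semantics with the finite model property. We ask how far this carries over to other classes of frames. On every class of crisp frames, validity with $\sim$ reduces in polynomial time to validity without it. One further degree of accessibility destroys this. For every $0<r<1$, on finite chains (linearly ordered fuzzy $\mathbf{S4.3}$-frames) with degrees $0$, $r$, and $1$, validity in bi-Gödel modal logic is in coNEXPTIME, whereas validity with $\sim$ is not recursively enumerable. Undecidability with $\sim$ holds for every class between these chains and all transitive, weakly connected fuzzy frames. In particular, the logics with $\sim$ of fuzzy $\mathbf{K4.3}$- and $\mathbf{S4.3}$-frames are undecidable, and no recursively enumerable family of finite models characterises them.

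## 1 Introduction

When people weigh what they are told, they trust some sources and dismiss others. There are also sources of which they can only say *'I cannot tell whether to trust this one'*. If the accessibility relation of a Kripke frame records trust, the first two attitudes give a crisp frame, and the third adds the degree $\frac12$.

Bílková, Ferguson, and Kozhemiachenko [3] formalise such confusion in $\mathbf{K}\mathsf{G}_{\mathsf{inv}}$, the expansion of the Gödel modal logic $\mathbf{K}\mathsf{G}$ with the negation $\sim$ interpreted as $1-x$. They give it a semantics with the finite model property ($\mathsf F$-models), a tableaux calculus, and a PSPACE decision procedure. Thus, on the class of all frames, involution has no computational cost. It is natural to ask whether this remains so once conditions are imposed on frames. We show that it does for all classes of crisp frames, and that it can fail as soon as one more degree is allowed.

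**Gödel logics with involution.** Propositional Gödel logic with $\sim$ goes back to [10]. Its modal expansions have so far behaved well. Besides [3], multi-agent $\mathbf{S5}$ with $\sim$ on crisp frames is PSPACE-complete [4], and Gödel description logics with $\sim$ are decidable over witnessed interpretations [7].

Representing an involution by swapping the components of a pair is an idea of Kalman [12]; cf. [11] for related constructions on modal Gödel algebras. The closest precedent for our result on crisp frames is [5, Proposition 2.8]. It removes a different De Morgan negation, for which the values of a variable and of its negation are independent. Elimination of Baaz' $\triangle$ is studied in [2].

**Gödel modal logics on restricted frames.** $\mathbf{K}\mathsf{G}$ is PSPACE-complete on both crisp and fuzzy frames, and coNP-complete on crisp equivalence relations [8]. It is decidable on fuzzy equivalence relations [9], and Gödel linear temporal logic is PSPACE-complete [1]. Classically, the logics $\mathbf{K4.3}$ and $\mathbf{S4.3}$ of linear frames are coNP-complete [13].

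**Undecidability results.** Vidal [15] proved that local consequence on transitive frames is undecidable for Łukasiewicz and product modal logics. That argument needs a non-idempotent conjunction, which Gödel logic lacks. Ours is closer in spirit to the undecidability of two-variable logic on words with ordered data [6]. We also use the familiar enumeration of a grid along a linear order, as in [14].

**Contributions and plan of the paper.** Our main contribution is a natural class of frames on which involution alone causes undecidability. Section 2 gives the semantics. Section 3 eliminates $\sim$ on every crisp frame. Section 4 proves that validity with $\sim$ is undecidable on linear frames, already on finite chains with three degrees. Section 5 proves that without $\sim$, even in the presence of $\triangle$, validity on finite chains is decidable for every finite set of degrees. Section 6 lists open questions.

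## 2 Language and standard semantics

The language $\mathscr L$ of $\mathbf{K}\mathsf{G}$ is built from variables with $\mathbf 0,\wedge,\vee,\to,\Box,\lozenge$. Adding $\triangle$ gives the bi-Gödel language $\mathscr L^\triangle$. The language $\mathscr L^\sim$ of $\mathbf{K}\mathsf{G}_{\mathsf{inv}}$ has the primitives ${\sim},\wedge,\to,\Box,\lozenge$. We write $\neg\phi$ for $\phi\to\mathbf 0$. We have $\mathscr L\subseteq\mathscr L^\triangle\subseteq\mathscr L^\sim$ via the abbreviations
$$\mathbf 0:={\sim}(p\to p),\qquad \phi\vee\chi:={\sim}({\sim}\phi\wedge{\sim}\chi),\qquad \triangle\phi:=\neg{\sim}\phi .$$

**Definition 1** (Frames). A *frame* is a pair $\langle W,R\rangle$ with $W\ne\varnothing$ and $R:W\times W\to[0,1]$.

- It is *$D$-valued* if $R$ takes its values in $D$, and *crisp* if it is $\{0,1\}$-valued.
- It is *linear*, or a $\mathbf{K4.3}$-frame, if it is transitive and weakly connected:
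$$\min(wRu,\,uRu')\le wRu',\tag{Tr}$$
$$\min(wRu,\,wRu')\le\max(uRu',\,u'Ru)\quad\text{for }u\ne u'.\tag{Con}$$
- An $\mathbf{S4.3}$-frame is a linear frame with $wRw=1$ for all $w$.
- A *chain* is an $\mathbf{S4.3}$-frame in which $\{(w,u):wRu>0\}$ is a linear order.

**Definition 2** (Semantics). A *model* is a frame with a valuation $v$ that gives each variable a value in $[0,1]$ at each state. The connectives $\mathbf 0$, $\wedge$, $\vee$, $\sim$ are interpreted as $0$, $\min$, $\max$, $1-x$. We put $a\to b=1$ if $a\le b$, and $a\to b=b$ otherwise. Likewise, $\triangle a=1$ if $a=1$, and $\triangle a=0$ otherwise. Finally,
$$v(\Box\phi,w)=\inf_{u}\big(wRu\to v(\phi,u)\big),\qquad v(\lozenge\phi,w)=\sup_u\min\big(wRu,v(\phi,u)\big).$$
A formula is *true* at $w$ if its value there is $1$. It is *valid* on a class of frames if it is true at all states of all models on these frames.

Note that $D$ restricts only the accessibility relation. Variables always range over $[0,1]$, and infima and suprema need not be attained.

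**Convention 1.** We write $\phi(w)$ for $v(\phi,w)$ and use the following $\{0,1\}$-valued comparisons:
$$[\phi\le\chi]:=\triangle(\phi\to\chi),\qquad[\phi<\chi]:=\neg[\chi\le\phi],\qquad[\phi=\chi]:=[\phi\le\chi]\wedge[\chi\le\phi].$$

The next example shows what $\sim$ adds on a frame that is not crisp.

**Example 1.** Let $w$ have just two sources, with $wRu=1$ and $wRu'=\frac12$. Let $p(u)=0.3$ and $p(u')=0.1$. Then $\Box p(w)=0.1$ and $\lozenge p(w)=0.3$. Exchanging the two values of $p$ changes neither number, because both values lie below both degrees of trust.

On the other hand, ${\sim}\Box{\sim}p$ and ${\sim}\lozenge{\sim}p$ have the value $p(u)$ at $w$, both before and after the exchange. Thus, with $\sim$, the same small values can be read along all edges and along the edges of degree $1$ only.

We will use this observation in the following form. For variables $a,b$ and a $\{0,1\}$-valued formula $P$, put
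$$\mathsf{copy}(P,a,b):=[{\sim}a\le\Box(P\to{\sim}b)]\wedge[\lozenge(P\wedge{\sim}b)\le{\sim}a].$$
A *$P$-state* is a state where $P$ is true.

**Lemma 1.**

1. *If $\mathsf{copy}(P,a,b)$ is true at $u$, and $u'$ is a $P$-state with $uRu'>1-a(u)$, then $b(u')=a(u)$.*
2. *If every $P$-state $u'$ satisfies $b(u')=a(u)$ or $uRu'\le\min(1-a(u),1-b(u'))$, then $\mathsf{copy}(P,a,b)$ is true at $u$.*

*Proof.* The formula is true at $u$ iff every $P$-state $u'$ satisfies
$$\min(uRu',1-a(u))\le1-b(u')\quad\text{and}\quad\min(uRu',1-b(u'))\le1-a(u).$$
If $uRu'>1-a(u)$, these give $1-a(u)\le 1-b(u')\le1-a(u)$. Each alternative in item 2 implies both inequalities. ∎

## 3 Eliminating involution on crisp frames

**Theorem 1.** *There is a polynomial-time map $\phi\mapsto\phi^*$ from $\mathscr L^\sim$ to $\mathscr L$ such that $\phi$ and $\phi^*$ are valid on the same crisp frames.*

*Proof.* For $0<\gamma<1$, put
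$$F_\gamma(a)=(a^+,a^-)=\big(\gamma\max(0,2a-1),\ \gamma\max(0,1-2a)\big).$$
This is a bijection from $[0,1]$ onto $\{(x,y)\in[0,\gamma]^2:\min(x,y)=0\}$. Both coordinates are continuous, the first is non-decreasing, and the second is non-increasing. Moreover, $a\le b$ iff $a^+\le b^+$ and $b^-\le a^-$.

Write $\alpha\prec\beta$ for $(\beta\to\alpha)\to\beta$. Its value is $1$ if $\alpha$ has a smaller value than $\beta$, and is the value of $\beta$ otherwise. Hence:

(†) If $\alpha$ and $\beta$ have values at most $\gamma$, then $\alpha\to\beta$, $\alpha\leftrightarrow\beta$, $\alpha\prec\beta$ have value $1$ when, respectively, $\le$, $=$, $<$ holds between these values. Otherwise they have value at most $\gamma$.

Take a fresh variable $c$ and fresh variables $\psi^+,\psi^-$ for each subformula $\psi$ of $\phi$. Let $E$ be the conjunction of $\lozenge c\to c$, of $c\to\Box c$, and, for every $\psi$, of $\psi^+\to c$, $\psi^-\to c$, $\neg(\psi^+\wedge\psi^-)$, and the applicable formula below.

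- For $\psi={\sim}\chi$: $(\psi^+\leftrightarrow\chi^-)\wedge(\psi^-\leftrightarrow\chi^+)$.
- For $\psi=\chi\wedge\xi$: $(\psi^+\leftrightarrow(\chi^+\wedge\xi^+))\wedge(\psi^-\leftrightarrow(\chi^-\vee\xi^-))$.
- For $\psi=\Box\chi$: $(\psi^+\leftrightarrow(c\wedge\Box\chi^+))\wedge(\psi^-\leftrightarrow\lozenge\chi^-)$.
- For $\psi=\lozenge\chi$: $(\psi^+\leftrightarrow\lozenge\chi^+)\wedge(\psi^-\leftrightarrow(c\wedge\Box\chi^-))$.
- For $\psi=\chi\to\xi$: the disjunction of $(\chi^+\to\xi^+)\wedge(\xi^-\to\chi^-)\wedge(c\to\psi^+)$ and $((\xi^+\prec\chi^+)\vee(\chi^-\prec\xi^-))\wedge(\psi^+\leftrightarrow\xi^+)\wedge(\psi^-\leftrightarrow\xi^-)$.

With $d$ the modal depth of $\phi$, put
$$\phi^*:=\Big((\phi^+\prec c)\wedge\bigwedge_{i=0}^{d}\Box^iE\Big)\to c .$$

Suppose that $\phi(w)<1$ in a crisp model. At every state $u$, give $c$ the value $\frac12$ and $(\psi^+,\psi^-)$ the values $F_{1/2}(\psi(u))$. By the properties of $F_{1/2}$, the formula $E$ is true everywhere. Since $\phi^+(w)<\frac12$, we get $\phi^*(w)=\frac12$.

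Conversely, suppose that $\phi^*(w)<1$ in a crisp model, and let $\gamma=c(w)$. The antecedent exceeds $\gamma$ at $w$. So $\phi^+(w)<\gamma<1$, and $E$ exceeds $\gamma$ at every state within $d$ steps of $w$. By induction on the distance from $w$, the first two conjuncts of $E$ give $c=\gamma$ at all these states. Hence each pair $(\psi^+,\psi^-)$ lies there in the range of $F_\gamma$.

Define $v'(p,u)=F_\gamma^{-1}(p^+(u),p^-(u))$ on these states, and define $v'$ arbitrarily elsewhere. By (†) and induction on $\psi$,
$$F_\gamma(v'(\psi,u))=(\psi^+(u),\psi^-(u))$$
whenever the distance of $u$ from $w$ plus the modal depth of $\psi$ is at most $d$. Since $\phi^+(w)<\gamma$, we obtain $v'(\phi,w)<1$. ∎

Thus, on every class of crisp frames, the validity problems of the three languages are polynomially equivalent. For instance, the PSPACE bound for all crisp frames and the coNP bound for crisp equivalence relations [8] pass directly to $\mathscr L^\sim$.

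## 4 Undecidability on linear frames

We now state our main result.

**Theorem 2.** *Let $0<r<1$, and let $\mathbb K$ be a class of linear frames that contains all finite $\{0,r,1\}$-valued chains. Then $\mathscr L^\sim$-validity on $\mathbb K$ is undecidable, already for formulas of modal depth $2$. Moreover:*

1. *if all frames in $\mathbb K$ are finite, the set of valid formulas is not recursively enumerable;*
2. *if $\mathbb K$ also contains all $\{0,r,1\}$-valued chains of order type $\omega$, the set of non-valid formulas is not recursively enumerable.*

We will encode tilings whose cells are truth values. We first fix a convenient version of the standard tiling problem.

**Definition 3** (Tilings). A *tile system* consists of a finite set $\Theta$, a tile $\tau_0\in\Theta$, sets $\Theta_1,\Theta_2\subseteq\Theta$, and relations $H_1,H_2\subseteq\Theta^2$. A *tiling* is a set $X$ with maps $\lambda:X\to\Theta$ and $f_k:\lambda^{-1}(\Theta_k)\to X$, for $k=1,2$, such that:

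- $\tau_0$ is in the range of $\lambda$;
- $(\lambda(\xi),\lambda(f_k\xi))\in H_k$ whenever $f_k\xi$ is defined;
- $f_1f_2\xi=f_2f_1\xi$ whenever both sides are defined.

It is a *grid tiling* if $(0,0)\in X\subseteq\mathbb N^2$, $\lambda(0,0)=\tau_0$, and $f_kg=g+\mathbf d_k$, where $\mathbf d_1=(1,0)$ and $\mathbf d_2=(0,1)$.

We consider deterministic Turing machines with tape cells indexed by $\mathbb N$. They start on cell $0$ of the blank tape in a non-halting state $q_0$ and never move left from cell $0$. They can halt only on that cell, either accepting in state $q_a$ or rejecting in state $q_r$. As is well known, the accepting and the rejecting machines form recursively enumerable, recursively inseparable sets.

**Lemma 2.** *From a machine $M$ one can compute a tile system with the following properties.*

1. *If $M$ accepts, there is a finite grid tiling.*
2. *If $M$ rejects, there is no tiling.*
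3. *If $M$ does not halt, there is a grid tiling, and every tiling has an element $\xi$ with $f_2^j\xi$ defined for all $j$.*

*Proof.* Let $A$ be the set of cell contents, that is, tape symbols with or without a state. Let $\sqcup$ be the blank and $\#$ a border symbol. Let $\delta(\alpha,\beta,\gamma)$ be the next content of a cell that holds $\beta$ and has neighbours $\alpha$ and $\gamma$. Here $\#$ counts as a cell without the head, and $\delta$ is arbitrary on triples with several heads or a halting state.

A tile is a tuple $(\alpha,\beta,\gamma,\iota,\nu)$ with $\beta\in A$, $\alpha,\gamma\in A\cup\{\#\}$, and $\iota,\nu\in\{0,1\}$. The flag $\iota$ marks the initial row, and $\nu$ says that there is a next row. We require that:

- $\beta$ does not contain $q_r$;
- if $\gamma=\#$, then $\beta$ contains no state;
- if $\iota=1$, then $\gamma\in\{\sqcup,\#\}$;
- if $\alpha=\#$ and $\nu=0$, then $\beta$ contains $q_a$.

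Let $\tau_0=(\#,(q_0,\sqcup),\sqcup,1,1)$. The set $\Theta_1$ is given by $\gamma\ne\#$, and $\Theta_2$ by $\nu=1$. The relation $H_1$ is given by $(\alpha',\beta',\iota',\nu')=(\beta,\gamma,\iota,\nu)$. The relation $H_2$ is given by
$$\beta'=\delta(\alpha,\beta,\gamma),\qquad \alpha'=\#\iff\alpha=\#,\qquad\gamma'=\#\iff\gamma=\#.$$

If $M$ accepts after $n$ steps, its computation gives a grid tiling of $\{0,\dots,n+1\}\times\{0,\dots,n\}$. If $M$ does not halt, its computation gives a grid tiling of $\mathbb N^2$.

Now take any tiling and any $\xi_0$ with $\lambda(\xi_0)=\tau_0$. The *row* of $\xi$ is the sequence $\xi,f_1\xi,f_1^2\xi,\dots$, continued for as long as it is defined. We claim that if $M$ runs for at least $j$ steps, then $\xi_j=f_2^j\xi_0$ is defined, its tile has $\alpha=\#$, and the $\beta$'s in its row spell an initial segment of the $j$th configuration that contains the head.

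For $j=0$, this follows from $\iota=1$. Suppose it holds for $j$ and the $j$th configuration is not halting. Then $\nu=1$ at $\xi_j$, and hence throughout its row. For $\xi$ in this row, $H_2$ ensures that $f_1\xi$ is defined iff $f_1f_2\xi$ is, and in that case $f_1f_2\xi=f_2f_1\xi$. So the row of $\xi_{j+1}$ is the $f_2$-image of the row of $\xi_j$, and its contents are computed by $\delta$. The head stays in the segment because it never occupies a last cell.

This proves the claim. Item 2 follows because no $\beta$ contains $q_r$, and the rest of item 3 is immediate. ∎

**Definition 4** (The formula $\phi_M$). Take the tile system of $M$. We use variables $e,h,t$ and the *registers*
$$\mathsf{Reg}=\{x,x_1,x_2,x_3\}\cup\{z_\tau:\tau\in\Theta\}.$$
The *markers* $O,C,S_1,S_2$ are formulas $\triangle p$ for four further variables $p$. We put $\hat\tau:=[z_\tau=x]$. Let $\theta$ be the conjunction of the following formulas, where $k\in\{1,2\}$.

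- **(A1)** $[\lozenge e\le e]\wedge[e\le\Box e]\wedge[e<h]\wedge[h<{\sim}h]\wedge[\lozenge h\le h]$.
- **(A2)** $[\mathbf 0<a]\wedge[a\le e]\wedge[\lozenge a\le a]$, for $a\in\mathsf{Reg}\cup\{t\}$.
- **(A3)** $[x_2<x]\wedge\bigvee_\tau\big(\hat\tau\wedge\bigwedge_{\tau'\ne\tau}\neg\hat\tau'\big)$.
- **(A4)** $(O\to[t=x])\wedge(C\to[t<x])$.
- **(A5)** $O\to\big(\triangle\lozenge C\wedge\bigwedge_{a\in\mathsf{Reg}}\mathsf{copy}(C,a,a)\big)$.
- **(A6)** $O\to[\lozenge(C\wedge h)<\lozenge(S_k\wedge h)]$.
- **(A7)** For $\tau\in\Theta_k$:
$$(S_k\wedge\hat\tau)\to\Big(\triangle\lozenge\Big(O\wedge\bigvee_{(\tau,\tau')\in H_k}\hat\tau'\Big)\wedge\mathsf{copy}(O,x_k,x)\wedge\mathsf{copy}(O,x_3,x_{3-k})\Big).$$

Finally, $\phi_M:=O\wedge\hat\tau_0\wedge\theta\wedge\Box\theta$. Both $\theta$ and $\phi_M$ are $\{0,1\}$-valued, and $\phi_M$ has modal depth $2$.

Informally, a cell is represented by a block of states that opens with $O$ and closes with $C$. The register $x$ names the cell, while $x_1$, $x_2$, $x_3$ name its right, upper, and diagonal neighbours. The $S_k$-state of the block sends two of these names to the neighbour in direction $k$. The variable $h$ keeps the senders inside their block, and $t$ makes blocks with the same name agree.

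**Lemma 3.** *If $\phi_M$ is true at some state of a model on a linear frame, then there is a tiling with $X\subseteq[0,1]$ in which $f_2\xi<\xi$ whenever $f_2\xi$ is defined. If the frame is finite, so is $X$.*

*Proof.* Let $\phi_M$ be true at $w_0$, and put $\varepsilon=e(w_0)$. Write $u\leadsto u'$ if $u=u'$ or $uRu'>\varepsilon$, and let $U=\{u:w_0\leadsto u\}$. By (Tr), $U$ is closed under $\leadsto$. By (Con), any two states of $U$ are comparable under $\leadsto$.

The formula $\theta$ is true on $U$. The first two conjuncts of (A1) at $w_0$ give $e=\varepsilon$ on $U$. Therefore, for $u\in U$ and $a\in\mathsf{Reg}\cup\{t\}$,
$$0<a(u)\le\varepsilon<h(u)<\tfrac12.\tag{1}$$
By (A2), $\min(uRu',a(u'))\le a(u)\le\varepsilon$. Hence, for the same $u$ and $a$,
$$u\leadsto u'\ \text{ implies }\ a(u')\le a(u).\tag{2}$$
Say that two states *agree* if each register has the same value at both. By (A3), every state of $U$ carries exactly one tile, and agreeing states carry the same one.

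*Step 1: every $O$-state $u\in U$ agrees with a $C$-state $u^\circ\in U$ such that $uRu^\circ>\frac12$.*

By (A5), $\lozenge C(u)=1$. By (1), the finitely many numbers $1-a(u)$ with $a\in\mathsf{Reg}$ lie in $(\frac12,1)$. Choose a $C$-state $u^\circ$ with $uRu^\circ$ greater than all of them, and apply Lemma 1(1).

*Step 2: for $k=1,2$, every $O$-state $u\in U$ agrees with an $S_k$-state in $U$.*

Let $\eta=h(u^\circ)$, so that $\varepsilon<\eta<\frac12$. Then $\lozenge(C\wedge h)(u)\ge\eta$. By (A6), there is an $S_k$-state $s$ with $uRs>\eta$ and $h(s)>\eta$. In particular, $s\neq u^\circ$, and (Con) gives
$$\max(sRu^\circ,\,u^\circ Rs)>\eta .$$
If $u^\circ Rs>\eta$, then $\lozenge h(u^\circ)>\eta=h(u^\circ)$, contrary to (A1). So $u\leadsto s\leadsto u^\circ$. By (2), every register $a$ satisfies $a(u)\ge a(s)\ge a(u^\circ)=a(u)$.

*Step 3: if $u_1,u_2\in U$ are $O$-states with $x(u_1)=x(u_2)$, then they agree.*

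By (A4) and Step 1,
$$t(u_1)=x(u_1)=x(u_2^\circ)>t(u_2^\circ).$$
By (2), $u_2^\circ\leadsto u_1$ is impossible, so $u_1\leadsto u_2^\circ$. Thus $a(u_1)\ge a(u_2^\circ)=a(u_2)$ for every register $a$. The reverse inequality follows by symmetry.

*Step 4: the tiling.*

Let $X=\{x(u):u\in U\text{ is an }O\text{-state}\}$. By Step 3, each $\xi\in X$ determines a value $a(\xi)$ of every register $a$, and a tile $\lambda(\xi)$. We have $\lambda(x(w_0))=\tau_0$.

If $\lambda(\xi)\in\Theta_k$, put $f_k\xi=x_k(\xi)$. By Step 2, some $S_k$-state $s\in U$ has the registers of $\xi$. By (A7) and (1), there is an $O$-state $u'$ whose tile is $H_k$-related to $\lambda(\xi)$ and which satisfies
$$sRu'>\max(1-x_k(\xi),\,1-x_3(\xi))>\varepsilon.$$
Then $u'\in U$, and Lemma 1(1) gives $x(u')=x_k(\xi)$ and $x_{3-k}(u')=x_3(\xi)$.

Consequently, $f_k\xi\in X$ and $(\lambda(\xi),\lambda(f_k\xi))\in H_k$. Moreover, $f_{3-k}f_k\xi=x_3(\xi)$ whenever the left side is defined. This holds for both $k$, so $f_1$ and $f_2$ commute as required. Finally, $f_2\xi<\xi$ by (A3). ∎

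**Lemma 4.** *Let $0<r<1$. If there is a grid tiling $X$, then $\phi_M$ is true at some state of a model on a $\{0,r,1\}$-valued chain. The chain is finite if $X$ is finite, and has order type $\omega$ otherwise.*

*Proof.* Order the points $(i,j)\in\mathbb N^2$ first by $i+j$ and then by $j$. This order has type $\omega$ and is preserved by translations. Let $n(g)\in\mathbb N$ be the position of $g$ in it.

For each $g\in X$, take a block of four states $o_g<s_g^1<s^2_g<c_g$, and arrange the blocks in the order of their indices. Give degree $1$ to the following pairs:

- all pairs $(w,w)$;
- all pairs $(o_g,c_g)$;
- $(s_g^k,o_{g+\mathbf d_k})$ and $(s_g^k,c_{g+\mathbf d_k})$, whenever $\lambda(g)\in\Theta_k$.

Every other pair $(w,u)$ has degree $r$ if $w<u$, and degree $0$ if $w>u$. The pairs of degree $1$ form a transitive subrelation of $\le$, in which any two successors of a state are comparable. So this frame is a chain.

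Let $\varepsilon=\frac12\min(r,1-r)$, and put
$$\kappa(g)=\frac{\varepsilon}{n(g)+1},\qquad\kappa'(g)=\frac{\varepsilon}{n(g)+2}.$$
Let $e=\varepsilon$ everywhere, and let $h=\varepsilon+\varepsilon/(m+2)$ at the state in position $m\geq 0$. Make $O,S_1,S_2,C$ true exactly at the states $o_g,s^1_g,s^2_g,c_g$, respectively. Throughout the block of $g$, put
$$x=\kappa(g),\qquad x_1=\kappa(g+\mathbf d_1),\qquad x_2=\kappa(g+\mathbf d_2),\qquad x_3=\kappa(g+\mathbf d_1+\mathbf d_2).$$
In this block, let $z_\tau=\kappa(g)$ if $\tau=\lambda(g)$, and $z_\tau=\kappa'(g)$ otherwise. Let $t=\kappa'(g)$ at $c_g$, and $t=\kappa(g)$ at the other three states.

The registers and $t$ are non-increasing along the chain and lie in $(0,\varepsilon]$. For $x_1,x_2,x_3$, this uses invariance of the order under translations. The variable $h$ is strictly decreasing and lies strictly between $\varepsilon$ and $\min(r,1-r)$. Thus (A1)–(A4) are true everywhere.

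Since $h<r$, the two sides of the comparison in (A6) have the values $h(c_g)<h(s^k_g)$ at $o_g$. So (A6) is true.

The edges of degree $1$ supply the successors required by (A5) and (A7), and the specified values are equal along these edges. Every other edge has degree at most $r<1-\varepsilon$. Hence the required $\mathsf{copy}$ formulas are true by Lemma 1(2). It follows that $\phi_M$ is true at $o_{(0,0)}$. ∎

*Proof of Theorem 2.* If $M$ accepts, then $\neg\phi_M$ is not valid on $\mathbb K$, by Lemmas 2 and 4. If $M$ rejects, then $\neg\phi_M$ is valid on $\mathbb K$, by Lemmas 2 and 3. Undecidability follows from recursive inseparability.

Now let $M$ be a machine that does not halt. By Lemma 2(3), any tiling produced by Lemma 3 contains an infinite decreasing sequence. So under the assumption of item 1, $\neg\phi_M$ is valid. Under the assumption of item 2, it is not valid, by Lemmas 2(3) and 4.

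Thus, in item 1, $\neg\phi_M$ is valid iff $M$ does not accept. In item 2, it is non-valid iff $M$ does not reject. Neither set of machines is recursively enumerable. ∎

In [3, Theorem 1], validity on all frames is characterised by finite $\mathsf F$-models. Item 2 excludes every effective analogue for linear frames.

**Corollary 1.** *Let $\mathbb K$ be the class of all $\mathbf{K4.3}$-frames or of all $\mathbf{S4.3}$-frames. No recursively enumerable family of finite structures in which formulas can be effectively evaluated, such as finite $\mathsf F$-models with rational values, refutes exactly the $\mathscr L^\sim$-formulas that are not valid on $\mathbb K$.*

*Proof.* Searching through the family would enumerate the non-valid formulas. ∎

## 5 Decidability without involution

We now show that the undecidability on finite chains is due to $\sim$.

**Theorem 3.** *Let $D$ be finite, with $\{0,1\}\subseteq D\subseteq[0,1]$. Then $\mathscr L^\triangle$-validity on finite $D$-valued chains is decidable. It is in* PSPACE *if $|D|=2$, and in* coNEXPTIME *if $|D|=3$.*

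The degrees in $D$ cut $[0,1]$ into intervals. The proof uses the fact that, without $\sim$, values in different intervals can be rescaled independently.

Let $D=\{0=r_0<\dots<r_m=1\}$. Increasing bijections of $[0,1]$ commute with all operations of $\mathscr L^\triangle$, so we may assume $r_i=i/m$. For $1\le i\le m$, put
$$I_i=[r_{i-1},r_i],\qquad\pi_i(a)=\max(r_{i-1},\min(a,r_i)),\qquad R_i(w)=\{u:wRu\ge r_i\}.$$
In a finite $D$-valued chain, let $n_i(w)$ be the first element of $R_i(w)\setminus\{w\}$, if there is one. In that case, (Tr) and (Con) give
$$R_i(w)=\{w\}\cup R_i(n_i(w)).\tag{3}$$
Fix $\phi\in\mathscr L^\triangle$, and let $\Sigma$ be the set of its subformulas.

**Definition 5** (Records and types). An *$i$-record* $\rho$ assigns to each $\psi\in\Sigma$ three numbers $\rho(\psi),\underline\rho(\psi),\overline\rho(\psi)\in I_i$. Its *type* is the pattern of equalities and inequalities among all these numbers and the endpoints of $I_i$.

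The record $\rho$ is *terminal* if $\rho(\psi)=\underline\rho(\psi)=\overline\rho(\psi)$ for all $\psi$. It *extends* an $i$-record $\rho'$ if, for all $\psi$,
$$\underline\rho(\psi)=\min(\rho(\psi),\underline{\rho}'(\psi)),\qquad\overline\rho(\psi)=\max(\rho(\psi),\overline{\rho}'(\psi)).$$
A type is *terminal* if its records are. A type $\alpha$ *extends* a type $\alpha'$ if some record of type $\alpha$ extends some record of type $\alpha'$.

Two $i$-records have the same type iff an increasing bijection of $I_i$ takes one to the other. Consequently, if $\alpha$ extends $\alpha'$, then *every* record of type $\alpha'$ is extended by one of type $\alpha$.

In a model on a finite $D$-valued chain, each state $w$ has a natural $i$-record $\rho_i$. Here $\rho_i(\psi)=\pi_i(\psi(w))$, while $\underline\rho_i(\psi)$ and $\overline\rho_i(\psi)$ are the minimum and the maximum of $\pi_i(\psi(u))$ over $u\in R_i(w)$. These records satisfy
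$$\pi_i(\lozenge\psi(w))=\overline\rho_i(\psi)\ \text{ for all }i,\qquad\Box\psi(w)=\min\big(\{1\}\cup\{\underline\rho_i(\psi):\underline\rho_i(\psi)<r_i\}\big).\tag{4}$$

The first equation holds because $\pi_i$ commutes with $\min$ and $\max$, and $\pi_i(wRu)$ is $r_i$ for $u\in R_i(w)$ and $r_{i-1}$ otherwise.

For the second, note that $\Box\psi(w)$ is the least $\psi(u)$ with $\psi(u)<wRu$, or $1$ if there is none. If $\underline\rho_i(\psi)<r_i$ is attained at $u$, then $\psi(u)\le\underline\rho_i(\psi)<wRu$. This gives $\le$. If $\psi(u)<wRu$, choose $i$ with $r_{i-1}\le\psi(u)<r_i$. Then $u\in R_i(w)$ and $\underline\rho_i(\psi)\le\psi(u)<r_i$. This gives $\ge$.

**Definition 6** (Labelled chains). A tuple $(\rho_1,\dots,\rho_m)$, with $\rho_i$ an $i$-record, is *coherent* if there are numbers $a_\psi\in[0,1]$, for $\psi\in\Sigma$, such that:

- $\pi_i(a_\psi)=\rho_i(\psi)$ for all $i$ and $\psi$;
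- the numbers $a_\psi$ respect the propositional connectives;
- (4) holds for the modal formulas of $\Sigma$, with $a_{\lozenge\psi}$ and $a_{\Box\psi}$ in place of $\lozenge\psi(w)$ and $\Box\psi(w)$.

The first condition determines the numbers $a_\psi$. A coherent tuple is *refuting* if $a_\phi<1$.

Both properties depend only on the types of the records. Indeed, any increasing bijections of $I_1,\dots,I_m$ combine into an increasing bijection of $[0,1]$. This bijection commutes with every $\pi_i$ and with the propositional connectives of $\mathscr L^\triangle$. It need not commute with $\sim$, which is where the argument breaks down for $\mathscr L^\sim$.

A *labelled chain* is a finite $D$-valued chain with a coherent tuple of types $(\alpha_1(w),\dots,\alpha_m(w))$ at each state $w$. We require that $\alpha_i(w)$ extends $\alpha_i(n_i(w))$ if $n_i(w)$ exists, and is terminal otherwise.

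**Lemma 5.** *The formula $\phi$ is not valid on finite $D$-valued chains iff some labelled chain has a refuting tuple at its first state.*

*Proof.* If $\phi(w)<1$ in a model, discard the states before $w$ and take the types of the natural records. By (3) and (4), this gives the required labelled chain.

Conversely, take such a labelled chain. For each $i$ separately, go from the last state to the first and choose a record $\rho_i^w$ of type $\alpha_i(w)$. If $n_i(w)$ exists, choose it to extend the record already placed there. By (3), $\underline\rho_i^w(\psi)$ and $\overline\rho_i^w(\psi)$ are the minimum and the maximum of $\rho_i^u(\psi)$ over $u\in R_i(w)$.

The tuple at each $w$ is coherent, so it determines numbers $a_\psi^w$. Put $v(p,w)=a^w_p$. Induction on $\psi$, using (4) in the modal cases, gives $v(\psi,w)=a_\psi^w$ for all $w$. Hence $\phi$ is not true at the first state. ∎

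*Proof of Theorem 3.* We build labelled chains from the last state backwards.

Take a finite $D$-valued chain with first state $u_1$. Choose $1\le j\le m$ and states $u_2,\dots,u_j$ with $u_{i+1}\in R_i(u_i)$. Add a new first state $w$ with
$$R_i(w)=\{w\}\cup R_i(u_i)\ \text{ for }i\le j,\qquad R_i(w)=\{w\}\ \text{ for }i>j .$$
These sets decrease with $i$, since $R_{i+1}(u_{i+1})\subseteq R_i(u_{i+1})\subseteq R_i(u_i)$. Each relation $R_i$ remains transitive and weakly connected. So the result is a chain, and $n_i(w)=u_i$ for $i\le j$. By (3), every finite $D$-valued chain arises from a one-element chain by such steps.

In a labelled chain, define *summaries* by downward recursion on $i$:
$$\sigma_m(w)=(\alpha_m(w),\varnothing),\qquad\sigma_i(w)=\big(\alpha_i(w),\ \{\sigma_{i+1}(u):u\in R_i(w)\}\big)\ \text{ for }i<m.$$
They range over finite sets that can be computed from $\phi$.

Consider the step above. The available sequences $\sigma_1(u_1),\dots,\sigma_j(u_j)$ are exactly those that start with $\sigma_1(u_1)$ and in which each further term belongs to the second component of the preceding one. Such a sequence determines which tuples may label $w$. Together with the chosen tuple, it also determines all $\sigma_i(w)$: for $i<m$, the second component of $\sigma_i(w)$ consists of $\sigma_{i+1}(w)$ and, if $i\le j$, the members of the second component of $\sigma_i(u_i)$.

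Thus the possible labels of $w$, with the resulting summaries $\sigma_1(w)$, depend only on $\sigma_1(u_1)$. They can be computed from it, since coherence and extension are conditions on the order of $O(m|\Sigma|)$ numbers. By Lemma 5, non-validity is a reachability problem in a computable finite graph, and so is decidable.

If $m=1$, a summary is just a type and has polynomial size. A path can then be guessed step by step in polynomial space.

If $m=2$, let $N=2^{O(|\Sigma|\log|\Sigma|)}$ bound the number of types. In a shortest labelled chain with a refuting first state, the other states have pairwise distinct summaries $\sigma_1$. The second components of these summaries grow as we move towards the first state, because $R_1(w)$ is the final segment starting at $w$. So these components take at most $N+1$ values, and the chain has at most $N(N+1)+1$ states. It can be guessed and checked in exponential time. ∎

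Combining the three theorems gives the exact boundary on finite chains.

**Corollary 2.** *Let $D$ be finite, with $\{0,1\}\subseteq D\subseteq[0,1]$. On finite $D$-valued chains, $\mathscr L^\triangle$-validity is decidable. On the same class, $\mathscr L^\sim$-validity is in* PSPACE *if $D=\{0,1\}$, and is not recursively enumerable otherwise.*

In particular, the logic with $\sim$ of finite $\{0,\frac12,1\}$-valued chains has no sound and complete calculus with finite, effectively checkable proofs. Nor does any computable translation reduce it to its bi-Gödel fragment.

## 6 Conclusion

The finding of [3] that involution has no computational cost extends to every class of crisp frames. It does not extend to all classes of $D$-valued frames for any $D\supsetneq\{0,1\}$. With one intermediate degree, $\sim$ lets the same truth values travel along two different relations, and on linear frames this suffices to encode a grid.

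Two questions remain. First, Theorem 3 needs both the chains and the set of degrees to be finite. We do not know whether the bi-Gödel logic of all finite chains, or of all linear frames, is decidable. Second, we have not proved that the coNEXPTIME bound for three degrees is optimal.
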